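# Only Fenchel-Young Updates Have Energies: A Converse for Sparse and Structured Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield-Fenchel-Young networks retrieve memories by iterating a regularized argmax, such as entmax, normmax, or SparseMAP. Many other attention transformations are equally sparse and have equally good margins. Could they be used instead? We prove that a continuous, shift-invariant transformation admits an energy for every memory *if and only if* it is a regularized argmax. Nothing is assumed about the form of the energy, and every other piecewise smooth shift-invariant transformation has a periodic orbit for some two-dimensional memory. We then place entmax and normmax in a two-exponent family with a common margin, and show that they are its *only* members without cycles. All the others fail to converge on an open set of memories and queries. Finally, we drop shift invariance and classify normalized kernels: only exponentials and rectified powers with a nonnegative offset avoid cycles.

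## 1. Introduction

An associative memory should recover a stored pattern from a nearby query, and it should come to rest from any query. Santos et al. (2024) obtained both properties from Fenchel-Young losses. The margin of the loss gives exact retrieval, and its convexity gives an energy that decreases at each update.

The first property is easy to obtain in other ways. For example, entmax and normmax both subtract a threshold from the scores and raise the positive parts to a power $p$. The threshold is fixed by an equation involving a second power $r$. Entmax takes $r=p$ and normmax takes $r=p+1$, yet every pair $(p,r)$ has the same margin. This raises a question: **is the Fenchel-Young structure necessary, or only convenient?**

An asymmetric Jacobian does not settle the matter. A map can decrease an energy without being a gradient, and the energy may depend arbitrarily on the memory. Normalized ReLU, for instance, is not a regularized argmax and never cycles (§5). A converse has to construct memories on which retrieval fails.

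This paper makes three contributions:

- We prove that the Hopfield-Fenchel-Young framework is **complete** among shift-invariant transformations, in both the sparse and the structured case (§3).
- We show that **entmax and normmax are the only admissible pairs of exponents**. For other pairs, non-convergence survives perturbation. When $r>1$, it also occurs with normalized, arbitrarily well separated patterns (§4).
- We **classify the normalized kernels** whose updates never cycle (§5).

**Notation.** We write $\triangle_N$ for the probability simplex, $e_i$ for the basis vectors, and $t_+=\max\{t,0\}$. The convex conjugate of $\Omega$ is $\Omega^*$. A map $f$ is *monotone* if $(\theta-\theta')^\top(f(\theta)-f(\theta'))\ge0$ for all $\theta,\theta'$. A *null set* has Lebesgue measure zero.

## 2. Background

### 2.1 Hopfield updates

A **memory** is a matrix $X\in\mathbb R^{N\times D}$ with rows $x_1,\dots,x_N$. It is **planar** if $D=2$. The separation of $x_i$ is $\Delta_i=x_i^\top x_i-\max_{j\ne i}x_i^\top x_j$.

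A **rule** is a bounded map $f:\mathbb R^N\to\{y\in\mathbb R^N:\mathbf 1^\top y=k\}$, with $k>0$ fixed. This covers maps into the simplex, and into the marginal polytope of any set of binary structures of equal norm, such as $k$-subsets. The rule is **shift-invariant** if $f(\theta+c\mathbf 1)=f(\theta)$ for all $\theta$ and $c$. Its update is

$$q^{(t+1)}=T_X(q^{(t)}),\qquad T_X(q)=X^\top f(Xq).\tag{1}$$

An inverse temperature $\beta$ is absorbed by multiplying $X$ and $q$ by $\sqrt\beta$, so all results hold at every temperature.

**Definition 1 (Energy, settling, cycle).** An *energy* for $X$ is a continuous function $E:\mathbb R^D\to\mathbb R$ with $E(T_X(q))<E(q)$ whenever $T_X(q)\neq q$. A trajectory *settles* if $\|q^{(t+1)}-q^{(t)}\|\to0$. A *cycle* is a non-constant periodic trajectory.

### 2.2 Fenchel-Young rules

We call $f$ a **Fenchel-Young rule** if there is a proper closed convex $\Omega$ such that

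$$f(\theta)\in\operatorname*{argmax}_y\ \theta^\top y-\Omega(y)\qquad\text{for all }\theta.$$

Equivalently, $f(\theta)\in\partial\Omega^*(\theta)$ (Blondel et al., 2020). When the maximizer is unique we write $f=\hat y_\Omega$.

Up to a constant, the Hopfield-Fenchel-Young energy is $E(q)=\frac12\|q\|^2-\Omega^*(Xq)$. The subgradient inequality gives the usual concave-convex descent estimate (Yuille & Rangarajan, 2003):

$$E(T_X(q))\le E(q)-\tfrac12\|T_X(q)-q\|^2.\tag{2}$$

Trajectories are bounded, so summing (2) shows that they all settle.

## 3. Completeness of Hopfield-Fenchel-Young Networks

### 3.1 The converse

Our main result, proved in App. B.2, reverses this implication.

**Proposition 1 (Completeness).** *Fix $N$, and let $f$ be a shift-invariant rule that is continuous outside a closed null set. The following are equivalent:*

- *(a) $f$ is a Fenchel-Young rule.*
- *(b) Every memory has an energy.*
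- *(c) Every planar memory has an energy.*

*If $f$ is $C^1$ outside a closed null set, they are also equivalent to:*

- *(d) Every trajectory of every memory settles.*
- *(e) No planar memory has a cycle.*

Santos et al. (2024) assume that $\Omega$ is a *generalized negentropy*: strictly convex on $\triangle_N$, permutation-invariant, and zero at the vertices. For sparse rules, these assumptions are forced.

**Corollary 1.** *Let $f$ be continuous, shift-invariant, permutation-equivariant, and onto $\triangle_N$. Every memory has an energy if and only if $f=\hat y_\Omega$ for a generalized negentropy $\Omega$.*

Dimension two is optimal in (e). For $N\ge3$, take a smooth, compactly supported vector field on $\mathbf 1^\perp$ with nonzero curl. Evaluate it at the centered scores and add a small multiple to softmax. The resulting rule is monotone but not Fenchel-Young. For $D=1$ its update is bounded and nondecreasing, so every trajectory converges.

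### 3.2 Where cycles come from

Shift invariance lets the memory supply an arbitrary bias and an arbitrary metric. The proof of the next statement is in App. B.1.

**Proposition 2 (Planar reduction).** *Let $f$ be any shift-invariant rule.*

1. *For every $U\in\mathbb R^{N\times2}$, $b\in\mathbb R^2$ and symmetric positive definite $G$, the map $z\mapsto b+GU^\top f(Uz)$ is linearly conjugate to the update of a planar memory.*
2. *If $f$ is not monotone, some planar memory has a cycle of period two.*

If $f$ is monotone but has nonzero curl, we tune $G$ so that the update rotates around a fixed point. A winding number argument then closes an orbit.

**Example 1 (Truncated softmax).** Top-$k$ softmax (Gupta et al., 2021) is a subgradient of the convex function $\max_{|S|=k}\log\sum_{i\in S}e^{\theta_i}$, so it is a Fenchel-Young rule. Two other truncations, each with a parameter $\eta\in(0,1)$, have two-cycles.

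- *Min-p* keeps the entries with at least $\eta$ times the largest probability. Take $\theta=(0,\frac12\log\eta,\log\eta)$ and $v=(0,L,1)$.
- *Nucleus truncation* keeps the fewest top entries of total probability at least $\eta$. Take $N$ large and $\theta_1>\theta_2>\max_{j\ge3}\theta_j$, with top probability exactly $\eta$. Let $v=e_1+Le_3$.

For large $L$, the jump $d=\lim_{\epsilon\downarrow0}[f(\theta+\epsilon v)-f(\theta-\epsilon v)]$ does not depend on $L$. In the first case $d_2<0$, and in the second $d_1<0=d_3$. Thus $v^\top d<0$ for large $L$, and Prop. 2 applies.

## 4. Entmax and Normmax Among Threshold Rules

### 4.1 Classification of the exponents

For $0<p<\infty$ and $0<r\le\infty$, define

$$f^{p,r}_i(\theta)=\frac{(\theta_i-\tau)_+^p}{\sum_j(\theta_j-\tau)_+^p},\qquad\text{where}\quad\sum_j(\theta_j-\tau)_+^r=1.\tag{3}$$

For $r=\infty$, set $\tau=\max_j\theta_j-1$. With $\alpha=1+1/p$, and up to temperature, the case $r=p$ is **$\alpha$-entmax** and $r=p+1$ is **$\alpha$-normmax**. The case $r=\infty$ is **ReLUmax** (Santos et al., 2026).

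All these rules are continuous and have margin one:

$$f^{p,r}(\theta)=e_i\iff\theta_i-\max_{j\ne i}\theta_j\ge1.$$

The one-step retrieval guarantee of Santos et al. (2024, Prop. 2) uses only the margin, so it holds throughout the family. Convergence does not.

**Proposition 3 (Admissible exponents).** *Let $N\ge3$. If $r\in\{p,p+1\}$, every trajectory of $f^{p,r}$ settles. Otherwise, some planar memory with $N$ patterns has a cycle.*

The proof is in App. B.3. In particular, ReLUmax can cycle with three patterns.

### 4.2 Persistent failure despite exact retrieval

The cycles above need not attract, and their patterns need not be well separated. One might therefore hope that they disappear under perturbation or good separation. The next result, proved in App. B.4, shows otherwise.

**Proposition 4 (Persistent non-convergence).** *Let $r\notin\{p,p+1\}$. For $D=3$ and some $N$, there is a nonempty open set of pairs $(X,q^{(0)})$ whose trajectories under $f^{p,r}$ satisfy*

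$$\inf_t\|q^{(t+1)}-q^{(t)}\|>0.$$

*If $r>1$, then for every $\Delta>0$ there is also such an open set, for some $N$ and $D=N+3$, that includes a memory with patterns of equal norm and $\min_i\Delta_i\ge\Delta$.*

For $\Delta>1$, that memory retrieves each of its patterns exactly, in one step, from a whole neighborhood. Meanwhile, an open set of other queries keeps moving forever.

## 5. Normalized Kernels

A common way to give up shift invariance is to replace the exponential in softmax:

$$f_i(\theta)=\phi(\theta_i)\Big/\sum_j\phi(\theta_j).\tag{4}$$

We consider trajectories along which the denominator is positive.

**Proposition 5 (Admissible kernels).** *Let $\phi:\mathbb R\to[0,\infty)$ be continuous, $C^1$ where it is positive, and positive at some $t>0$. Suppose that*

$$\phi(t)=Ce^{\beta t}\quad\text{or}\quad\phi(t)=C(c+t)_+^p,\qquad C,p>0,\quad \beta,c\ge0.\tag{5}$$

*Then every trajectory of every memory settles. For every other $\phi$, there is a planar memory, for some $N$, with a cycle.*

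The proof is in App. B.5. Normalized ReLU and squared ReLU are thus admissible. Sigmoid, softplus, $1+t+t^2/2$, and ReLU with a negative offset are not. The nonconstant kernels in (5) are the same exponentials and rectified powers that appear in entmax, although no entropy was assumed.

## 6. Related Work

Convexity has long been used as a *sufficient* condition for convergence. Poljak & Turzík (1984; 1986) and Pelant et al. (1987) studied the periods and limits of iterations built from symmetric matrices and subgradients. Krotov & Hopfield (2021) derive activations from convex Lagrangians. Ramsauer et al. (2021) and Hu et al. (2023) treat softmax and sparsemax. Closest to this paper are Santos et al. (2024; 2025), who cover general regularizers. Millidge et al. (2022) allow arbitrary separation functions. We know of no earlier converse for the update (1).

Static characterizations are known. Subgradient maps are the cyclically monotone maps (Rockafellar, 1966), and Archer & Kleinberg (2014) split this condition into monotonicity and vanishing circulation. Hofbauer & Sandholm (2002) show that softmax is the only normalized positive kernel that is also a regularized argmax. These results identify which maps have a potential. They do not say how the other maps behave under iteration, and Prop. 5 shows that the two questions have different answers.

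Our proofs borrow several ideas. Lemma 1 is a topological form of resonance at a Neimark-Sacker bifurcation (Kuznetsov, 2004). The curl estimate is in the spirit of Alberti & Ambrosio (1999). Prop. 4 uses the classical Clebsch form $\nabla C+B\nabla A$ of a vector field. In Prop. 5, sufficiency is the generalized power method argument (Journée et al., 2010), and the interval argument goes back to Coppel (1955). Kernels applied to *distances*, as in Hoover et al. (2025), define a different update and are not covered.

## 7. Conclusions

Among shift-invariant rules, the existence of an energy for every memory characterizes the Hopfield-Fenchel-Young family. This requirement also explains the exponents of entmax and normmax, which margins cannot distinguish from any others. Our negative results concern iterated retrieval on constructed memories. They make no claim about typical data or a single attention step. We proved that non-convergence is persistent for the family (3), and leave open whether this holds for all smooth shift-invariant rules that are not Fenchel-Young.

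## References

- Alberti, G. and Ambrosio, L. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
- Archer, A. and Kleinberg, R. Truthful germs are contagious. *Games Econ. Behav.*, 2014.
- Blondel, M., Martins, A., and Niculae, V. Learning with Fenchel-Young losses. *JMLR*, 2020.
- Coppel, W. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.*, 1955.
- Gupta, A. et al. Memory-efficient transformers via top-$k$ attention. *SustaiNLP*, 2021.
- Hofbauer, J. and Sandholm, W. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.
- Hoover, B. et al. Dense associative memory with Epanechnikov energy. *NeurIPS*, 2025.
- Hu, J. et al. On sparse modern Hopfield model. *NeurIPS*, 2023.
- Journée, M. et al. Generalized power method for sparse principal component analysis. *JMLR*, 2010.
- Krotov, D. and Hopfield, J. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.
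- Kuznetsov, Y. *Elements of Applied Bifurcation Theory*. Springer, 2004.
- Mignot, F. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 1976.
- Millidge, B. et al. Universal Hopfield networks. *ICML*, 2022.
- Pelant, J., Poljak, S., and Turzík, D. Limit behaviour of trajectories involving subgradients of convex functions. *Comment. Math. Univ. Carolin.*, 1987.
- Poljak, S. and Turzík, D. On systems, periods and semipositive mappings. *Comment. Math. Univ. Carolin.*, 1984.
- Poljak, S. and Turzík, D. On an application of convexity to discrete systems. *Discrete Appl. Math.*, 1986.
- Ramsauer, H. et al. Hopfield networks is all you need. *ICLR*, 2021.
- Rockafellar, R. T. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- Santos, S., Niculae, V., McNamee, D., and Martins, A. Sparse and structured Hopfield networks. *ICML*, 2024.
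- Santos, S., Niculae, V., McNamee, D., and Martins, A. Hopfield-Fenchel-Young networks. *JMLR*, 2025.
- Santos, S. et al. Sparse attention as compact kernel regression. arXiv:2601.22766, 2026.
- Yuille, A. and Rangarajan, A. The concave-convex procedure. *Neural Comput.*, 2003.

## A. Two Lemmas on Planar Maps

**Lemma 1.** *Let $T_\lambda(z)\in\mathbb R^2$ be jointly continuous for $\lambda\in\mathbb C$ near $1$ and $z\in\mathbb R^2$ near $0$. Suppose $T_\lambda(z)=M_\lambda z+o(\|z\|)$ uniformly in $\lambda$, where $M_\lambda$ is a continuous real matrix with eigenvalues $\lambda,\bar\lambda$. Then, for every large $n$, some $T_\lambda$ has a cycle of least period $n$.*

*Proof.* Take a small closed disc $\Lambda$ around $\zeta=e^{2\pi i/n}$, disjoint from the real axis and containing no other root of unity of order at most $n$. For $\lambda\in\Lambda$, the vectors $e_1,M_\lambda e_1$ form a basis. Let $P_\lambda:\mathbb R^2\to\mathbb C$ be the real-linear isomorphism sending them to $1,\lambda$. By Cayley-Hamilton, $P_\lambda M_\lambda=\lambda P_\lambda$. Hence, as $\epsilon\downarrow0$,

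$$F_j(\lambda):=\epsilon^{-1}P_\lambda T_\lambda^j(\epsilon e_1)\longrightarrow\lambda^j$$

uniformly on $\Lambda$, for $1\le j\le n$. For small $\epsilon$, the function $F_n-1$ has winding number one on $\partial\Lambda$, so it vanishes inside. For $j<n$, the function $F_j-1$ has no zero in $\Lambda$. ∎

**Lemma 2.** *Let $T$ be continuous near $0\in\mathbb R^2$, with $T(z)=Rz+o(\|z\|)$ for a right-angle rotation $R$. Then $sT$ has no energy for some $s\in[\frac12,2]$.*

*Proof.* Rescale so that $T$ is continuous and $\|T(z)-Rz\|\le\|z\|/4$ on the closed unit disc $B$. On $B$ we have $\|sT(z)\|\le3\|z\|$ and $z^\top sT(z)\le\|z\|^2/2$. Thus $0$ is the only fixed point in $B$. Suppose every $sT$ has an energy.

Consider a two-sided trajectory $(z_t)_{t\in\mathbb Z}$ in $B$. Its energy converges as $t\to\pm\infty$, so all its accumulation points are fixed. Both limits therefore equal the energy of $0$, and the trajectory is identically zero. A diagonal compactness argument, which includes the parameter $s$, now gives:

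(∗) For each $\eta>0$ there is $n(\eta)\ge1$ such that, for all $s$, every trajectory segment $z_{-n(\eta)},\dots,z_{n(\eta)}$ in $B$ has $\|z_0\|<\eta$.

Let $W$ be the closed disc of radius $\rho=3^{-n(1/3)-1}$. Let $S$ be the set of $s\in[\frac12,2]$ for which all trajectories from $W$ stay in $B$. This set is closed. It contains $\frac12$, where norms shrink, and omits $2$, where they grow by a factor of at least $\frac32$.

Let $s\in S$. By the growth bound and (∗), trajectories from $W$ always have norm at most $\frac13$. At time $m=n(\rho/2)$ they have norm below $\rho/2$. For nearby parameters, the first $m$ images of $W$ therefore lie in $B$ and the last lies in $W$. So $S$ is also open in $[\frac12,2]$, a contradiction. ∎

## B. Proofs of Main Text

### B.1 Proof of Proposition 2

Set $c=G^{-1}b/k$, $X=(U+\mathbf 1c^\top)G^{1/2}$ and $z=G^{1/2}q$. Then $Xq=Uz+(c^\top z)\mathbf 1$. Since $\mathbf 1^\top f=k$,

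$$G^{1/2}T_X(q)=G\big(U^\top f(Uz)+kc\big)=b+GU^\top f(Uz).$$

For the second part, let $\theta,\theta'$ violate monotonicity. Put $U=[\theta,\theta']$, $g(z)=U^\top f(Uz)$, $d=g(e_1)-g(e_2)$ and $v=e_2-e_1$. Then $v^\top d>0$. For a nonzero $w\perp d$, the matrix $G=vv^\top/(v^\top d)+ww^\top$ is positive definite and satisfies $Gd=v$. With $b=e_2-Gg(e_1)$, the map $b+Gg$ exchanges $e_1$ and $e_2$. ∎

### B.2 Proof of Proposition 1 and Corollary 1

By (2), (a) implies (b) and (d). These imply (c) and (e), respectively. Assume now either (c), or (e) with the $C^1$ hypothesis. In both cases no planar memory has a cycle, so $f$ is monotone by Prop. 2.

We use the theorem that a monotone map on $\mathbb R^N$ is differentiable almost everywhere (Mignot, 1976; see also Alberti & Ambrosio, 1999). Write $J$ for the Jacobian of $f$, and let $A=J-J^\top$.

**Step 1: $A(\theta)\theta=0$ almost everywhere.** Let $\theta$ be a differentiability point outside the exceptional closed set. Suppose $v^\top A(\theta)\theta\ne0$ for some $v$. Put $U=[\theta,v]$ and

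$$g(z)=U^\top\big(f(\theta+Uz)-f(\theta)\big).$$

Since $\theta=Ue_1$, Prop. 2 shows that $Gg$ is affinely conjugate to a planar update for every $G\succ0$. The map $g$ is monotone and continuous near $0$. Its derivative $K$ at $0$ is not symmetric. After rotating coordinates,

$$K=\begin{pmatrix}s_1&-\omega\\ \omega&s_2\end{pmatrix},\qquad s_1\ge s_2\ge0,\quad\omega\ne0.$$

Suppose first that $s_1>0$. For $\lambda\in\mathbb C$ near $1$, set

$$u=\operatorname{Re}\lambda+\sqrt{(\operatorname{Re}\lambda)^2-\frac{|\lambda|^2s_1s_2}{\det K}},\qquad G_\lambda=\operatorname{diag}\Big(\frac u{s_1},\ \frac{|\lambda|^2s_1}{u\det K}\Big).$$

As $\det K=s_1s_2+\omega^2>s_1s_2$, this is a continuous family of positive definite matrices. The product $G_\lambda K$ has trace $2\operatorname{Re}\lambda$ and determinant $|\lambda|^2$. Lemma 1 gives a cycle, a contradiction.

Suppose next that $s_1=0$. Then $K/|\omega|$ is a right-angle rotation, and Lemma 2 contradicts (c). Under (e), the map $g$ is $C^1$ near $0$. The preceding case, recentered at nearby points using Prop. 2, shows that its derivative is skew-symmetric throughout a disc. Integrating along segments gives $(z-z')^\top(g(z)-g(z'))=0$ there. Differentiating in $z'$ at $0$ gives $g(z)=Kz$. Hence $g/|\omega|$ has cycles of period four, contradicting (e).

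**Step 2: the curl cannot concentrate.** Let $L=\sup\|f\|$. Let $f_\epsilon$ be a standard mollification of $f$, with corresponding matrices $J_\epsilon,A_\epsilon$. It is smooth, monotone, and bounded by $L$.

Fix $i\ne j$ and freeze the other coordinates. The planar map $h=(f_{\epsilon,i},f_{\epsilon,j})$ is monotone. For $\delta>0$, the map $h+\delta\,\mathrm{id}$ is injective and has Jacobian determinant at least $(A_\epsilon)_{ij}^2/4$. By change of variables, the integral of $(A_\epsilon)_{ij}^2$ over the disc of radius $R$ is at most $4\pi(L+\delta R)^2$. Letting $\delta\to0$ and integrating over the frozen coordinates shows that $A_\epsilon$ is bounded in $L^2_{\rm loc}$.

At each differentiability point, $J_\epsilon\to J$. Step 1 and uniform integrability now give

$$A_\epsilon(\theta)\theta\longrightarrow0\quad\text{in }L^1_{\rm loc}.\tag{6}$$

**Step 3: the curl vanishes.** Direct differentiation gives

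$$\frac{d}{dt}\big[tf_\epsilon(t\theta)\big]=\nabla_\theta\big[\theta^\top f_\epsilon(t\theta)\big]+A_\epsilon(t\theta)\,t\theta.$$

Integrate against a smooth, compactly supported, divergence-free field $w(\theta)$, and then over $t\in[t_0,1]$ with $t_0>0$. The gradient term drops out. By (6), letting $\epsilon\to0$ yields

$$\int w(\theta)^\top f(\theta)\,d\theta=t_0\int w(\theta)^\top f(t_0\theta)\,d\theta.$$

Since $f$ is bounded, the right side tends to zero with $t_0$. Taking $w=(\partial_j\chi)e_i-(\partial_i\chi)e_j$ for test functions $\chi$ shows that $f$ has zero distributional curl.

**Step 4: the regularizer.** We now have $f_\epsilon=\nabla\Phi_\epsilon$, where $\Phi_\epsilon$ is convex, $L$-Lipschitz, and zero at the origin. A subsequence converges locally uniformly to a convex $\Phi$. At each continuity point of $f$, we have $f(\theta)\in\partial\Phi(\theta)$.

Fix an arbitrary $\theta$. For almost every $v$, almost every point of the segment $[\theta,\theta+v]$ is a continuity point. For these $v$, monotonicity gives

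$$\Phi(\theta+v)-\Phi(\theta)=\int_0^1v^\top f(\theta+tv)\,dt\ \ge\ v^\top f(\theta).$$

By continuity of $\Phi$, the inequality extends to all $v$. Thus (a) holds with $\Omega=\Phi^*$.

**The corollary.** A continuous subgradient selection makes $\Phi$ differentiable, so the maximizer is unique and $f=\hat y_\Omega$. The domain of $\Omega$ lies between the range of $f$ and its closure, so it is $\triangle_N$.

For a permutation matrix $P$, the functions $\Phi(P\theta)$ and $\Phi(\theta)$ have equal gradients and agree at $0$. Hence $\Omega$ is permutation-invariant, and adding a constant makes it vanish at the vertices. If $\Omega$ were affine on a segment with midpoint $f(\theta)$, the whole segment would consist of maximizers. So $\Omega$ is strictly convex. The converse is (2). ∎

### B.3 Proof of Proposition 3

Entmax and normmax are Fenchel-Young rules (Blondel et al., 2020; Santos et al., 2024, App. B). Assume $r\notin\{p,p+1\}$.

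The rule (3) is shift-invariant. It is smooth except at ties and where some $\theta_i=\tau$. In the latter case, $\theta_i$ is the threshold of the other $N-1$ scores. The exceptional set is therefore closed and null. By Prop. 1, it suffices to find a smooth point with asymmetric Jacobian.

Choose $\theta$ so that the numbers $t_i=\theta_i-\tau$ are positive and distinct. Let $y,a,b$ be the probability vectors proportional to $(t_i^p)$, $(t_i^{p-1})$ and $(t_i^{r-1})$. For $r=\infty$, let $b$ instead indicate the largest entry. Then $\nabla\tau=b$, and for some $\kappa>0$,

$$J=\kappa\big(\operatorname{diag}(a)-ya^\top\big)\big(I-\mathbf 1b^\top\big)=\kappa\big(\operatorname{diag}(a)-ya^\top-ab^\top+yb^\top\big).$$

A square matrix of distinct real powers of distinct positive numbers is invertible, by the generalized Vandermonde theorem. Hence $y,a,b$ are linearly independent. For $r=\infty$, apply this fact to two non-maximal coordinates of $y$ and $a$. The skew parts of $ya^\top$, $ab^\top$ and $yb^\top$ are then independent, so $J\ne J^\top$. ∎

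### B.4 Proof of Proposition 4

We build a memory that approximates a small Euler step of the planar field

$$V(z)=(1-\|z\|^2)z+(-z_2,z_1)=\nabla C(z)+2z_1\nabla z_2,$$

where $C(z)=\frac12\|z\|^2-\frac14\|z\|^4-z_1z_2$. On the annulus $\mathcal A=\{\frac12\le\|z\|\le2\}$, this field has no zero, and it points strictly into $\mathcal A$ along the boundary. Throughout, $z\in\mathcal A$ and $|\tau|\le\frac12$.

**Step 1: a continuum of patterns.** A *site* is a pair $(u,s)\in\mathbb R^2\times\mathbb R$ with $\|u\|\le6$. Its score at $z$ is $\sigma=s-\frac12\|u-z\|^2$. For a triple of polynomials $m=(m_1,m_2,m_3)$ and an exponent $e>0$, put

$$K_e[m](z,\tau)=\sum_{j=1}^3\int\big(j-\tau-\tfrac12\|u-z\|^2\big)_+^e\,m_j(u)\,du.$$

The integrands vanish for $\|u\|\ge6$. Substituting $u=z+\sqrt{j-\tau}\,w$ shows that $K_e[m]$ is a polynomial in $z$ with coefficients smooth in $\tau$. Moreover, $\partial_\tau K_{p+1}=-(p+1)K_p$, and

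$$K_e[m](z,0)=\frac{2\pi}{e+1}\sum_j j^{e+1}m_j(z)+\text{terms of degree below }\max_j\deg m_j.$$

Write $c_e(\tau)=K_e[\mathbf 1](z,\tau)$, which is independent of $z$.

Let $r<\infty$. Since $p+1,p,r$ are distinct, the generalized Vandermonde theorem shows that

$$m\longmapsto\big(K_{p+1}[m],K_p[m],K_r[m]\big)(\cdot,0)$$

is a bijection on triples of polynomials of degree at most four. Choose $m'$ and $m''$ with respective images

$$\big(0,\ -c_p(0)z_2,\ -2c_r'(0)z_1\big)\qquad\text{and}\qquad\big((p+1)c_p(0)C(z),\ 0,\ 0\big).$$

For small $\delta>0$, the triple $m=\mathbf 1+\delta m'+\delta^2m''$ is positive on $\|u\|\le6$. Let $\nu$ be the measure on sites with density $m_j$ at height $s=j$, and let $|\nu|$ be its mass.

Define $\tau(z)$ by $K_r[m](z,\tau(z))=c_r(0)$. The left side is strictly decreasing in $\tau$. The implicit function theorem gives, uniformly on $\mathcal A$,

$$\tau(z)=2\delta z_1+O(\delta^2).\tag{7}$$

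For $r=\infty$, construct $\nu$ using any finite third exponent other than $p$ and $p+1$. Then define $\tau(z)=2\delta z_1+2\delta^2$, so that (7) still holds.

The mean of $u$ under the weights $(\sigma-\tau(z))_+^p\,d\nu$ is

$$F(z)=z+\frac{\nabla_zK_{p+1}[m]}{(p+1)K_p[m]}\big(z,\tau(z)\big),$$

where $\nabla_z$ is the partial gradient. For $\tau=O(\delta)$, our choices give

$$\nabla_zK_{p+1}[m](z,\tau)=(p+1)c_p(0)\big(\delta\tau\nabla z_2+\delta^2\nabla C\big)+O(\delta^3).$$

Also $K_p[m]=c_p(0)+O(\delta)$. By (7), $F(z)=z+\delta^2V(z)+O(\delta^3)$. Fix $\delta$ so small that $F$ maps $\mathcal A$ into its interior and has no fixed point in $\mathcal A$.

**Step 2: finitely many sites.** Choose $N$ sites $(u_i,s_i)$ in the support of $\nu$ whose empirical measures converge weakly to $\nu/|\nu|$. Denote their scores by $\sigma_i(z)$. For $r<\infty$, set $\epsilon=(|\nu|/(Nc_r(0)))^{1/r}$.

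For $r=\infty$, set $\epsilon=\frac14$ and replace $\lfloor\sqrt N\rfloor$ sites by sites $(u,\,4+2\delta e_1^\top u)$, with $u$ becoming dense in the disc. This leaves the limit measure unchanged and makes $\max_i\sigma_i(z)\to4+\tau(z)$ uniformly.

Consider scores of the form

$$\theta_i=\epsilon\big(\sigma_i(z)+\xi_i\big)+\text{const},\qquad|\xi_i|\le\eta,\tag{8}$$

and let $y'=f^{p,r}(\theta)$. Let $N\to\infty$ and $\eta\to0$. By equicontinuity, the sums $\frac{|\nu|}N\sum_i(\sigma_i+\xi_i-\tau)_+^e$ converge to $K_e[m]$ uniformly in $z,\tau,\xi$. The sums weighted by $u_i$ converge likewise.

It follows that the threshold, in the units of $\sigma$, converges uniformly to $\tau(z)$, and that $\sum_iy_i'u_i\to F(z)$ uniformly. In the same units, the numerators in (3) are bounded and the denominator is of order $N$. We can therefore fix $\eta>0$ and $L$ such that, for all large $N$ and all scores (8),

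$$\sum_iy'_iu_i\in\operatorname{int}\mathcal A\setminus\{z\},\qquad\max_iy_i'<L/N.\tag{9}$$

**Step 3: the memory.** Put $b_i=s_i-\frac12\|u_i\|^2$, so that $|b_i|\le20$. With $R^2=800/\eta$, take

$$x_i=\sqrt\epsilon\,\big(u_i,\ R+b_i/R\big)\in\mathbb R^3.$$

Consider the compact set

$$\mathcal K=\Big\{y\in\triangle_N:\ \sum_iy_iu_i\in\mathcal A,\ \ \max_iy_i\le L/N\Big\},$$

which is nonempty by (9). For $y\in\mathcal K$, the scores $XX^\top y$ have the form (8), with $z=\sum_iy_iu_i$ and $\xi_i=b_i(b^\top y)/R^2$. Here $|\xi_i|\le\eta/2$.

By (9), the map $y\mapsto f^{p,r}(XX^\top y)$ sends $\mathcal K$ into its interior relative to $\triangle_N$, and has no fixed point in $\mathcal K$. By compactness, both properties persist for nearby $X$.

For such $X$, the compact set $X^\top\mathcal K$ is invariant under $T_X$. It contains no fixed point $q$, since $f^{p,r}(Xq)$ would then be a fixed point in $\mathcal K$. Step lengths on it are therefore bounded below. The required open set consists of the pairs with $X$ nearby and $f^{p,r}(Xq^{(0)})$ in the interior of $\mathcal K$ relative to $\triangle_N$.

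**Step 4: normalization and separation.** Let $r>1$ and $M^2=\Delta+\max_i\|x_i\|^2$, which is bounded in $N$. Replace $x_i$ by

$$\Big(x_i,\ \sqrt{M^2-\|x_i\|^2}\;e_i\Big)\in\mathbb R^{3+N}.$$

The new patterns have norm $M$ and separation at least $\Delta$. For $y\in\mathcal K$, each score changes by at most $M^2L/N$. Since $N\epsilon\to\infty$, this is below $\epsilon\eta/2$ for large $N$. Thus (8) still holds, and the rest of Step 3 applies. ∎

### B.5 Proof of Proposition 5

**Sufficiency.** Exponentials give softmax or a constant rule. For $\phi(t)=(c+t)_+^p$, put

$$\tilde x_i=(x_i,\sqrt c),\qquad u=\frac{(q,\sqrt c)}{\|(q,\sqrt c)\|},\qquad H(u)=\sum_i(\tilde x_i^\top u)_+^{p+1}.$$

The update is defined when $H(u)>0$, and it induces $u'=\nabla H(u)/\|\nabla H(u)\|$. Convexity and homogeneity of $H$ give

$$H(u')-H(u)\ge\tfrac12\|\nabla H(u)\|\,\|u'-u\|^2\ge\tfrac{p+1}2H(u)\|u'-u\|^2.$$

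Hence $\|u^{(t+1)}-u^{(t)}\|\to0$. The next query is a uniformly continuous function of $u$ on the compact set $\{\|u\|=1,\ H(u)\ge H(u^{(0)})\}$. So the trajectory settles.

For necessity, assume that no planar memory has a cycle.

**Step 1: $\phi$ is nondecreasing.** Suppose $\phi(t_0+\eta)<\phi(t_0-\eta)$ with $\eta>0$. Pick $t_1>0$ with $\phi(t_1)>0$. Apply (4) to the two scores $t_0\pm\eta$ and $n$ copies of $t_1$. Let $y_\pm$ be the first two weights and $y_1$ the remaining mass. For large $n$, both

$$\rho^2=t_0(y_++y_-)+t_1y_1\qquad\text{and}\qquad w^2=\eta(y_--y_+)$$

are positive. The memory consisting of $(t_0/\rho,\pm\eta/w)$ and $n$ copies of $(t_1/\rho,0)$ exchanges the queries $(\rho,\pm w)$, a contradiction.

Thus $\{\phi>0\}=(\ell,\infty)$ for some $\ell\ge-\infty$. On this interval, put $\gamma=\phi'/\phi\ge0$ and $\psi(t)=t\gamma(t)$.

**Step 2: a criterion for cycles.** Let $\pi$ be a finitely supported distribution on $(\ell,\infty)$ with mean $\mu>0$. Let $v$ be a function on its support with $\mathbb Ev=0$. Define

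$$a=\frac{\mathbb E[(t-\mu)\psi]}{\mu},\quad b_1=\frac{\mathbb E[(t-\mu)\gamma v]}{\sqrt\mu},\quad b_2=\frac{\mathbb E[\psi v]}{\sqrt\mu},\quad d=\mathbb E[\gamma v^2].$$

We claim that a planar cycle exists if

$$b_1b_2<0\qquad\text{and}\qquad d(1-a)^2<-b_1b_2(2-a).\tag{10}$$

These conditions are open. Perturbing $\pi$ and recentering $v$, we may assume $\pi(t)\propto n_t\phi(t)$ for positive integers $n_t$. Store $n_t$ copies of each of the two patterns $(t/\sqrt\mu,\ sv(t)\pm h)$, where $s,h$ are parameters. The query $(\sqrt\mu,0)$ is fixed, and the Jacobian of the update there is

$$\begin{pmatrix}a&sb_1\\ sb_2&s^2d+h^2\,\mathbb E\gamma\end{pmatrix}.$$

It has eigenvalues $\lambda,\bar\lambda$ when

$$-s^2b_1b_2=|\lambda-a|^2,\qquad s^2d+h^2\,\mathbb E\gamma=2\operatorname{Re}\lambda-a.$$

We have $\mathbb E\gamma>0$ because $b_2\ne0$. By (10), these equations have continuous solutions $s,h\ge0$ for $\lambda$ near $1$. Lemma 1 proves the claim.

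**Step 3: the case $\ell<0$.** Suppose $1,\gamma,\psi$ are linearly independent. Choose a finite set, containing points of both signs, on which they remain independent. The distributions with this exact support and positive mean form a convex set.

On this set, $a\to0$ as $\pi$ approaches a point mass at a positive point. Also $a\to+\infty$ as $\pi$ approaches a fully supported distribution of mean zero, since the numerator tends to $\mathbb E[t^2\gamma]>0$. So $a=1$ for some $\pi$.

The functions $1,(t-\mu)\gamma,\psi$ are independent on the support. We can therefore choose $v$ with $\mathbb Ev=0$, $b_1=1$ and $b_2=-1$. Then (10) holds, a contradiction.

Hence $(\alpha_1+\alpha_2t)\gamma(t)=\alpha_0$ for constants that are not all zero. There are two cases.

- If $\alpha_0=0$ or $\alpha_2=0$, then $\gamma$ is constant. So $\phi$ is exponential, and continuity forces $\ell=-\infty$.
- Otherwise $\gamma(t)=p/(t+c)$, with $-c\le\ell$ and $p>0$. Integrating and using $\phi(\ell)=0$ gives $c=-\ell$ and $\phi(t)=C(c+t)_+^p$.

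**Step 4: the case $\ell\ge0$.** We first show that $\psi$ is bounded near $\ell$. Fix $t'>\ell$. The uniform distribution on $\{t,t'\}$, for $\ell<t<t'$, has

$$a=\frac{(t'-t)(\psi(t')-\psi(t))}{2(t'+t)}.$$

If $\psi$ were unbounded near $\ell$, we could arrange $a<-1$. Perturb $\pi$ as in Step 2, and store the scalar patterns $x_1=t/\sqrt\mu$ and $x_2=t'/\sqrt\mu$ with the corresponding multiplicities. Since $x_1x_2>t>\ell$, the update $T$ is a continuous self-map of $[x_1,x_2]$. It has slope $a$ at its interior fixed point $\sqrt\mu$.

For $x$ slightly below $\sqrt\mu$, we then have $T^2(x)<x<T(x)$. Let $w$ be the largest point of $[x_1,x]$ with $T^2(w)\ge w$, so that $T^2(w)=w$. On $(w,x]$ we have $T^2(s)<s$. Thus $T$ has no fixed point there, and so $T(s)>s$ there. If $T(w)=w$, points $s$ just above $w$ would satisfy $T^2(s)>T(s)>s$, which is impossible. So $w$ has period two. Appending a zero coordinate gives a planar cycle, a contradiction.

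Since $\log\phi\to-\infty$ at $\ell$, there are $t_n\downarrow\ell$ with $\gamma(t_n)\to\infty$. Boundedness of $\psi$ forces $\ell=0$.

Finally, suppose $\psi(t'')>\psi(t')$ for some $t',t''>0$. Give $t_n,t',t''$ the masses $\kappa,1-2\kappa,\kappa$. As $\psi(t_n)$ is bounded, we can fix $\kappa>0$ so small that $|a|\le1$ for all $n$. Set $v(t_n)=\gamma(t_n)^{-1/2}$ and $v(t'')=1$, and choose $v(t')$ so that $\mathbb Ev=0$. As $n\to\infty$, the mean $\mu$ has a positive limit, and

$$d=O(1),\qquad\sqrt\mu\,b_2\to\kappa\big(\psi(t'')-\psi(t')\big)>0,$$

$$\sqrt\mu\,b_1=\kappa(t_n-\mu)\sqrt{\gamma(t_n)}+O(1)\to-\infty.$$

So (10) holds for large $n$, a contradiction. Therefore $\psi$ is a constant $p$, and $\phi(t)=Ct_+^p$, with $p>0$ by continuity. ∎
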